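# A Short Proof of Momentum Acceleration for Normalized Descent on Open Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic valley where normalized gradient descent oscillates, momentum strictly increases the long-run speed from almost every initialization, with no assumption of periodicity. This was recently proved by analyzing the distribution of jumps in the norm of the momentum buffer, which gives a constant defined by a two-parameter infimum. We give a shorter, self-contained proof that uses one energy function, one summation by parts, and the AM–GM inequality. It recovers the full theorem and improves the constant. At large curvature, the guaranteed speedup becomes $1+\beta/2$, where $\beta$ is the momentum parameter, whereas the earlier guarantee tends to one as $\beta\to1$.

## 1 Introduction

Normalized gradient descent (`NormGD`) takes steps of a fixed length. In a narrow valley, it spends most of that length crossing from one wall to the other, a simple instance of the Edge of Stability (Cohen et al., 2021; Arora et al., 2022). Its momentum version (`NormGD-M`) averages gradients before normalizing them, so part of the oscillation cancels.

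Anonymous (2027), henceforth *the source paper*, turns this observation into a global theorem on quadratic valleys (Theorem 4.3 there, stated in full as Theorem E.2). From every initialization, the long-run speed of `NormGD-M` exceeds the generic speed of `NormGD` by a factor that depends only on the momentum parameter and the largest normalized curvature. The difficulty is that the limiting motion of `NormGD-M` is unknown, and in simulations it often fails to have period two (Itin, 2026). The source paper therefore averages over a window and studies how the jumps of the buffer norm are distributed within it. This leads us to ask:

*Can the speedup be certified one update at a time?*

We show that it can. The only harmful updates are those in which the direction turns while the buffer norm grows sharply. They start from a small buffer, where the effective learning rate is large. An energy estimate shows that the growth is never too large for this learning rate to compensate.

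The paper makes two contributions.

- **A short proof at full strength.** Two elementary lemmas replace the source paper's boundedness argument and its key lemma. We recover both terms of its bound and the comparison with `NormGD` (Corollary 3.3).
- **A gain that survives large momentum.** Our constant has a closed form and is never smaller than the earlier one. At large curvature, it tends to $3/2$ as $\beta\to1$ (Theorem 3.1).

Section A covers earlier work and identifies the ideas we borrow. Sections B and C contain the complete proofs.

## 2 `NormGD-M` on open quadratics

### 2.1 The algorithm and the loss

An *open quadratic* on $\mathbb R^d$ is a loss
$$
L(x)=\tfrac12\langle x,Hx\rangle+\langle b,x\rangle,\qquad H\succeq0,\quad Hb=0,\quad b\ne0 .
$$
Write $g_k=\nabla L(x_k)$ and let $\|\cdot\|$ be the Euclidean norm. Given $\eta>0$ and $\beta\in[0,1)$, `NormGD-M` starts from $m_0=0$ and iterates
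$$
m_{k+1}=\beta m_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta\,\frac{m_{k+1}}{\|m_{k+1}\|}. \tag{1}
$$
The case $\beta=0$ is `NormGD`. The normalized curvature and the average speed are
$$
\rho:=\frac{\eta\,\lambda_{\max}(H)}{\|b\|},\qquad V_T^\beta:=\frac{L(x_0)-L(x_T)}{\eta T}.
$$

### 2.2 An illustrative calculation: straight steps and reversals

This subsection only motivates the proof. Take $\eta=\|b\|=1$ and put $r_k=\|m_k\|$. The long-run speed is then the mean of the effective learning rate $1/r_k$.

Fix a target speedup $\gamma$. Summation by parts assigns each update a credit, which is affine in the cosine between consecutive steps. The credit is $r_k$ if the direction is unchanged, and it is
$$
R_k=\frac{(1+\beta)r_k-(\gamma-1)(r_{k+1}-r_k)}{(1-\beta)\gamma} \tag{2}
$$
if the direction reverses. The speedup follows if both credits are at least $2\chi-\chi^2/r_k$, where $\chi=\rho/(2\gamma)$.

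For the first credit, this is AM–GM. For the second, AM–GM leaves room for growth $r_{k+1}-r_k$ of order $\rho\sqrt{1-\beta}$. Our energy estimate bounds the growth of a small buffer at exactly this order.

## 3 Provable acceleration without periodicity

### 3.1 Open quadratics: a closed-form gain

**Theorem 3.1** (Global momentum speed)**.** *Let $0<\beta<1$ and $\rho>2$, and set*
$$
\gamma:=\min\left\{\frac\rho2,\ 1+\frac{2\beta}{\min\{4,\ \rho+1-\beta\}}\right\}>1. \tag{3}
$$
*For every $x_0$, the sequences $Hx_k$ and $m_k$ generated by (1) are bounded, and*
$$
\liminf_{T\to\infty}V_T^\beta\ \ge\ \gamma\cdot\frac{2\|b\|}{\rho}.
$$

The next result, due to the source paper, shows that $\gamma$ is a speedup. We reprove it to keep the comparison self-contained.

**Proposition 3.2** (Speed without momentum)**.** *If $\rho>2$, then $V_T^0\to2\|b\|/\rho$ for Lebesgue-almost every $x_0$.*

### 3.2 Relation to the earlier bound and its proof

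The constant of the source paper is
$$
G_\beta(\rho):=\inf_{0<\tau<1,\ 0<\vartheta\le1}\left\{\frac U2+\frac{\beta(1-\beta)\vartheta}{2\tau}\,B\Big(B-\frac{U\tau}{\beta}\Big)^+\right\}, \tag{4}
$$
where $B=1-(1+\beta)\tau/(2\beta)$ and $U=2/[\vartheta(1-\tau)+2/\rho]$.

**Corollary 3.3** (Theorems 4.3 and E.2 of the source paper)**.** *Let $0<\beta<1$ and $\rho>2$. For every $x_0$, the components of $g_k$ and $m_k$ in $\mathrm{Range}(H)$ are bounded, and*
$$
\liminf_{T\to\infty}V_T^\beta\ge\frac{2\|b\|}{\rho}\max\left\{\min\Big\{\frac\rho2,\,1+\frac{2\beta}{\rho+1-\beta}\Big\},\ G_\beta(\rho)\right\}>\frac{2\|b\|}{\rho}. \tag{5}
$$
*Hence `NormGD-M` has a strictly larger long-run speed than `NormGD` from almost every common initialization.*

**Remark 3.4** (Size of the gain). For $\beta=0.9$ and $\rho=3,6,20,50$, the source paper reports the factors $1.50,\ 1.30,\ 1.16,\ 1.23$. Equation (3) gives $1.50,\ 1.45,\ 1.45,\ 1.45$. Moreover, the choice $\vartheta=1$, $\tau=\sqrt{1-\beta}$ in (4) shows that $G_\beta(\rho)\le(1-\tau)^{-1}+\tau/2$. If $\rho\to\infty$ and then $\beta\to1$, the factor in (5) therefore tends to $1$, while $\gamma\to3/2$.

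**Remark 3.5** (What the proof removes). The earlier proof rests on Lemma D.1 of the source paper. That lemma also allows perturbations, which Theorem E.2 does not use and we do not treat. Even at zero perturbation, the earlier argument goes through:

- a separate boundedness proof in each eigendirection;
- a partition of the time window by jump size, with two Cauchy–Schwarz estimates;
- a reduction to (4), with several degenerate cases;
- a continuity theorem for the infimum, followed by a double limit.

None of these steps is needed here. One energy gives both boundedness and the growth estimate, and the rest is a scalar inequality checked at each update.

## 4 Conclusion

The global speedup of `NormGD-M` on open quadratics follows from an energy bound on the buffer and a comparison of straight steps with reversals. The same argument shows that the guaranteed gain does not vanish as $\beta\to1$. We do not claim that (3) is optimal. The source paper's local stability results and its results on general losses are separate statements, which we do not address.

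## A Related work

**Normalized descent and oscillation.** Arora et al. (2022) analyze `NormGD` on positive definite quadratics through invariant sets and prove alignment with the top eigenvector. Zhang et al. (2026) compute its period-two motion in a two-dimensional valley. The source paper classifies its dynamics on all open quadratics. Our proof of Proposition 3.2 condenses that argument and uses the same Lyapunov function.

**Momentum beyond the stability threshold.** Lu et al. (2026) show that, in river valleys, momentum enlarges the tolerable learning rate of unnormalized descent by about $(1+\beta)/(1-\beta)$. For $H$ of rank one, the limiting sharp dynamics of (1) is the relativistic kinetic map studied by Itin (2026). That work proves local stability of the period-two orbit and finds other attractors numerically.

**Ideas used in the proof.** The closest work is the source paper, and we borrow three further ideas from it.

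- The first bound in (8) below is its normalization-lag bound.
- After summation, the two identities (13) are equivalent to its energy and normalization identities.
- A pointwise supporting inequality appears in the proof of its Theorem F.10, where it yields only a gain of the elementary type.

Energies with a kinetic term are standard for the heavy-ball method of Polyak (1964). Expanding the squared gradient norm is the usual way to find an invariant ball for `NormGD`. To our knowledge, the energy (9), the growth bound in Lemma B.1(ii), and the gain $1+\beta/2$ are new.

## B Key lemmas on momentum speed

**Notation.** Replace $x_k$ by $x_k/\eta$ and $L$ by $L(\eta\,\cdot)/(\eta\|b\|)$. This preserves $\rho$ and divides the speed by $\|b\|$. In Sections B and C we may thus assume
$$
\eta=\|b\|=1,\qquad \lambda_{\max}(H)=\rho>2 .
$$
In this section, $0<\beta<1$, $q:=1-\beta$, and $K:=(1+\beta)/q$, so that $K+1=2/q$. Constants in $O(\cdot)$ may depend on $\beta$, $H$, and $x_0$, but not on time. Define
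$$
r_k:=\|m_k\|,\qquad v_k:=r_{k+1}-r_k,\qquad d_k:=m_{k+1}-m_k .
$$
Since $\langle b,g_k\rangle=1$, we have
$$
r_k\ge\langle b,m_k\rangle=1-\beta^k\ge q\qquad(k\ge1). \tag{6}
$$
For $k\ge1$ we can therefore set $u_k:=m_k/r_k$ and $X_k:=\langle u_k,Hu_k\rangle\in[0,\rho]$. Then $x_k=x_{k-1}-u_k$ and $g_k=g_{k-1}-Hu_k$. Subtracting consecutive buffer updates gives
$$
d_k=\beta d_{k-1}-qHu_k . \tag{7}
$$

Let $w_0:=0$ and $w_k:=\beta w_{k-1}+qu_k$, and define the kinetic term $W_k:=\rho\langle w_k,Hw_k\rangle\ge0$. By induction, $\|w_k\|\le1$ and $d_k=-Hw_k+\beta^kd_0$. Because $H^2\preceq\rho H$, it follows that
$$
|v_k|\le\|d_k\|\le\rho+O(\beta^k),\qquad \|d_k\|^2\le W_k+O(\beta^k). \tag{8}
$$

The first lemma bounds the state and limits how fast a small buffer can grow.

**Lemma B.1** (Buffer energy)**.** *For every $x_0$, the following hold.*

*(i) The sequences $r_k$, $g_k$, and $\langle x_k,Hx_k\rangle$ are bounded.*

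*(ii) Along the indices with $r_k\le\rho$, we have $v_k\le\rho\sqrt{q(1+2\beta)}+o(1)$.*

*Proof of Lemma B.1.* We show that the energy
$$
E_k:=KW_k+r_{k+1}^2-\beta(r_k-2\rho)^2 \tag{9}
$$
has an excess over $2\rho^2$ that contracts whenever $r_k\le\rho$ and otherwise does not grow, up to summable errors.

*Step 1: The energy inequality.* Let $k\ge1$. We have
$$
\langle u_k,Hw_{k-1}\rangle=\langle u_k,m_{k-1}-m_k\rangle+O(\beta^k)\le r_{k-1}-r_k+O(\beta^k).
$$
Expanding $W_k$ with $w_k=\beta w_{k-1}+qu_k$ thus gives
$$
W_k+2\beta q\rho\,(r_k-r_{k-1})\le\beta^2W_{k-1}+q^2\rho X_k+O(\beta^k). \tag{10}
$$
Next, expand $r_{k+1}^2=\|m_k+d_k\|^2$ and $r_{k-1}^2=\|m_k-d_{k-1}\|^2$. By (7) and (8),
$$
\begin{aligned}
r_{k+1}^2-(1+\beta)r_k^2+\beta r_{k-1}^2
&=\|d_k\|^2+\beta\|d_{k-1}\|^2+2\langle m_k,d_k-\beta d_{k-1}\rangle\\
&\le W_k+\beta W_{k-1}-2qr_kX_k+O(\beta^k).
\end{aligned}
$$
Add $2/q$ times (10) to this inequality. Since $2/q-1=K$ and $2\beta^2/q+\beta=\beta K$, the result is
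$$
E_k-E_{k-1}\le q\big[\,2X_k(\rho-r_k)-KW_{k-1}\big]+O(\beta^k). \tag{11}
$$

*Step 2: Contraction.* If $r_k>\rho$, the bracket in (11) is nonpositive. If $r_k\le\rho$, then $2X_k(\rho-r_k)\le2\rho(\rho-r_k)\le2\rho^2-r_k^2$, so the bracket is at most $2\rho^2-E_{k-1}$. Hence $e_k:=(E_k-2\rho^2)^+$ satisfies
$$
e_k\le e_{k-1}+O(\beta^k)\ \text{ for all }k,\qquad e_k\le\beta e_{k-1}+O(\beta^k)\ \text{ if }r_k\le\rho. \tag{12}
$$
A nonnegative sequence whose increases are summable converges, so $e_k$ has a finite limit.

*Step 3: The two conclusions.* By Step 2, $(r_k+v_k)^2-\beta(r_k-2\rho)^2\le E_k$ is bounded above. Since $v_k$ is bounded and $\beta<1$, this bounds $r_k$. It also bounds $g_k=(m_{k+1}-\beta m_k)/q$, hence $Hx_k=g_k-b$. Finally, $\langle x_k,Hx_k\rangle\le\|Hx_k\|^2/\lambda$, where $\lambda$ is the least positive eigenvalue of $H$. This proves (i).

For (ii), we may assume that $r_k\le\rho$ infinitely often. Then (12) forces $e_k\to0$. At such an index, either $v_k\le0$, or $0<v_k\le r_{k+1}$ and (8) gives
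$$
\frac2q\,v_k^2=(K+1)v_k^2\le KW_k+r_{k+1}^2+o(1)\le E_k+4\beta\rho^2+o(1)\le(2+4\beta)\rho^2+o(1).\qquad\square
$$

The second lemma reduces the speed bound to a scalar inequality for reversals.

**Lemma B.2** (It suffices to check reversals)**.** *Let $1\le\gamma\le\rho/2$ and $\chi:=\rho/(2\gamma)\ge1$, and define $R_k$ by (2). If*
$$
R_k+\frac{\chi^2}{r_k}\ge2\chi-o(1), \tag{$*$}
$$
*then $\liminf_{T\to\infty}V_T^\beta\ge1/\chi$.*

*Proof of Lemma B.2.* Since $L$ is quadratic,
$$
L(x_{k-1})-L(x_k)=\tfrac12\langle g_{k-1}+g_k,u_k\rangle,\qquad X_k=\langle g_{k-1}-g_k,u_k\rangle. \tag{13}
$$
Sum over $1\le k\le T$ and collect the terms containing each $g_k$. The boundary terms are bounded by Lemma B.1(i), so
$$
TV_T^\beta+\frac1{2\gamma}\sum_{k=1}^TX_k=\sum_{k=1}^T\Big[\frac12\langle g_k,u_{k+1}+u_k\rangle+\frac1{2\gamma}\langle g_k,u_{k+1}-u_k\rangle\Big]+O(1).
$$
Put $c_k:=\langle u_k,u_{k+1}\rangle\in[-1,1]$. Substituting $qg_k=r_{k+1}u_{k+1}-\beta r_ku_k$ turns the bracket into
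$$
\frac{1+c_k}2\cdot\frac{r_{k+1}-\beta r_k}{q}+\frac{1-c_k}2\cdot\frac{r_{k+1}+\beta r_k}{q\gamma}
=\frac{v_k}q+\frac{1+c_k}2\,r_k+\frac{1-c_k}2\,R_k .
$$
The terms $v_k/q$ telescope to $O(1)$, and the rest is a convex combination of $r_k$ and $R_k$. Both are at least $2\chi-\chi^2/r_k-o(1)$, by AM–GM and $(*)$ respectively. Therefore
$$
V_T^\beta+\frac1{2\gamma T}\sum_{k=1}^TX_k\ge2\chi-\frac{\chi^2}T\sum_{k=1}^T\frac1{r_k}-o(1). \tag{14}
$$

We now express each term through $S_T:=T^{-1}\sum_{k=1}^T\langle b,u_k\rangle\in[0,1]$.

- The quadratic part of the loss is bounded, so $V_T^\beta=S_T+O(1/T)$.
- By (6), $1/r_k=\langle b,u_k\rangle+O(\beta^k)$, so the mean of $1/r_k$ is $S_T+O(1/T)$.
- Since $Hb=0$, we have $X_k\le\rho(1-\langle b,u_k\rangle^2)$. By convexity of the square, the mean of $X_k$ is at most $\rho(1-S_T^2)$.

By (14), every limit point $S$ of $S_T$ thus satisfies
$$
0\le S+\chi(1-S^2)-2\chi+\chi^2S=(\chi S-1)(\chi-S).
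$$
If $S<1/\chi$, then also $S<\chi$, and the product is negative. Hence $S\ge1/\chi$. $\square$

## C Proof for quadratic loss

### C.1 Proof for plain dynamics

*Proof of Proposition 3.2.* Let $z_k:=Hx_k$ and $F_k:=\|g_k\|=(1+\|z_k\|^2)^{1/2}$, so that $z_{k+1}=z_k-Hz_k/F_k$. One update changes $\langle x_k,Hx_k\rangle$ by $-\langle z_k+z_{k+1},z_k\rangle/F_k$. Thus $J_k:=\langle x_k,Hx_k\rangle-F_k$ satisfies
$$
J_k-J_{k+1}=F_{k+1}-\frac{1-\langle z_k,z_{k+1}\rangle}{F_k}
=\frac{F_{k+1}}2\left\|\frac{b+z_k}{F_k}-\frac{b-z_{k+1}}{F_{k+1}}\right\|^2 .
$$
Since $J_0\ge J_k\ge\|z_k\|^2/\rho-F_k$, the sequence $z_k$ is bounded and $J_k$ converges. The vector inside the norm therefore tends to zero. Its component along $b$ gives $F_{k+1}-F_k\to0$. Its orthogonal component then gives
$$
(2F_kI-H)z_k=F_k(z_k+z_{k+1})\to0 .
$$
Each limit point of $F_k$ is consequently $1$ or half an eigenvalue of $H$. A bounded sequence with vanishing increments and finitely many limit points converges, so $F_k\to F_\infty\le\rho/2$.

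Let $y$ be a top eigenvector of $H$. The sequence
$$
\langle y,z_k\rangle=\langle y,z_0\rangle\prod_{j<k}\Big(1-\frac{\rho}{F_j}\Big)
$$
is bounded. If $F_\infty<\rho/2$, the moduli of the factors tend to a limit greater than one. In that case $\langle y,z_0\rangle=0$, or $F_j=\rho$ for some $j$.

The first condition defines a hyperplane. Each $F_j-\rho$ is a real-analytic function of $x_0\in\mathbb R^d$ and equals $1-\rho\ne0$ at $x_0=0$. A real-analytic function on $\mathbb R^d$ that is not identically zero vanishes only on a Lebesgue-null set (Mityagin, 2020). Hence $F_\infty=\rho/2$ for almost every $x_0$, and then
$$
V_T^0=\frac1T\sum_{k<T}\frac1{F_k}+O(1/T)\longrightarrow\frac2\rho .\qquad\square
$$

### C.2 Proof for momentum dynamics

*Proof of Theorem 3.1.* Boundedness is Lemma B.1(i). By Lemma B.2, it remains to verify $(*)$ for the value of $\gamma$ in (3). Put $M:=\min\{4,\rho+q\}$, so that $0<\gamma-1\le2\beta/M$.

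*Case 1: $M=\rho+q$, or $r_k>\rho$.* By (6) and (8), we always have $v_k\le\rho r_k+o(1)$. When $r_k>\rho$, we also have $v_k\le r_k+o(1)$. Since $M>2$, both situations give $v_k+qr_k\le Mr_k+o(1)$. By (2),
$$
q\gamma\,(R_k-r_k)=2\beta r_k-(\gamma-1)(v_k+qr_k)\ge-o(1).
$$
Now $(*)$ follows from $r_k+\chi^2/r_k\ge2\chi$.

*Case 2: $M=4$ and $r_k\le\rho$.* Here $\gamma\le1+\beta/2$. Apply AM–GM, Lemma B.1(ii), and $\rho=2\gamma\chi$:
$$
R_k+\frac{\chi^2}{r_k}=\frac K\gamma r_k+\frac{\chi^2}{r_k}-\frac{\gamma-1}{q\gamma}\,v_k
\ge\frac{2\chi}{\sqrt q}\left[\sqrt{\frac{1+\beta}\gamma}-\frac\beta2\sqrt{1+2\beta}\right]-o(1).
$$
It suffices to show that the bracket is at least $\sqrt q$. Use $\sqrt t\le(1+t)/2$ at $t=q(1+2\beta)$, and then $\beta(3-2\beta)\le9/8$:
$$
\Big(\sqrt q+\frac\beta2\sqrt{1+2\beta}\Big)^2\le1+\frac{\beta^2(3-2\beta)}4\le1+\frac\beta3\le\frac{1+\beta}{1+\beta/2}\le\frac{1+\beta}{\gamma}.
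$$

Thus $(*)$ holds in both cases, and Lemma B.2 gives $\liminf_TV_T^\beta\ge1/\chi=2\gamma/\rho$. $\square$

*Proof of Corollary 3.3.* Take $\tau=\beta/(2+\beta)$ in (4). Then $0<B<1$, and the objective equals
$$
\frac U2+\frac{q\vartheta B}2\big((2+\beta)B-U\big)^+\ \le\ \frac U2+\frac\vartheta2\,(2+\beta-U)^+ .
$$
At $\vartheta=1$ we have $U<2/(1-\tau)=2+\beta$, so the right side equals $1+\beta/2$. As $\vartheta\to0$, it tends to $\rho/2$. Therefore
$$
G_\beta(\rho)\le\min\{\rho/2,\ 1+\beta/2\}\le\gamma .
$$
The other entry of the maximum in (5) exceeds one, and it is at most $\gamma$ by (3). Theorem 3.1 now gives (5) and the boundedness claim. Proposition 3.2 gives the comparison with `NormGD`. $\square$
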